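# Explicit hard problems for kernel methods under the hinge and logistic loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that regularize with the squared Euclidean distance predict with a linear combination of their expanded training instances. Dereziński and Warmuth showed that such algorithms need $\Omega(n)$ examples to learn a column of a random $n\times n$ sign matrix, under the hinge and logistic loss among others. Their counting proof does not apply to explicit matrices.

We replace randomness by a moment condition. The resulting bounds hold for every convex margin loss and every kernel, with no restriction on the norms of weights or features. To halve the loss of the zero predictor, averaged over $n$ targets, these algorithms need $\Omega(\sqrt n)$ examples on every Hadamard matrix, and $n^{1-\varepsilon}$ on explicit matrices with polynomially many rows. When the targets are the products of $d$ out of $r$ random features and $d$ is fixed, they need $\Omega(r^d/\log^d r)$ examples, which is optimal up to the logarithmic factor. Among continuous losses that decrease to zero, our bound holds (up to a constant factor) exactly for those that grow at least linearly on wrong predictions.

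## 1 Introduction

A *problem matrix* is an $m\times n$ matrix $\mathbf M$ of signs. Each row is an instance, and each column is a target that labels all $m$ instances (Figure 1). The learner knows $\mathbf M$ and receives $k$ rows labeled by an unknown column. Its loss is averaged over all instances and all targets. If the columns are orthogonal, then $O(\log n)$ random examples identify the target with high probability, so the problem is easy.

$$
\begin{array}{c|ccc}
(x_1,x_2,x_3) & x_1x_2 & x_1x_3 & x_2x_3\\ \hline
\pm(+,+,+) & +1&+1&+1\\
\pm(+,+,-) & +1&-1&-1\\
\pm(+,-,+) & -1&+1&-1\\
\pm(+,-,-) & -1&-1&+1
\end{array}
$$

**Figure 1:** The problem matrix whose targets are the products of two out of three features.

We study algorithms whose weight vector is a linear combination of the training instances, possibly after an arbitrary expansion of these instances. Support Vector Machines and kernel Logistic Regression are examples. For the square loss and a Hadamard matrix, their average loss is at least $1-\frac kn$ [WV05]. The logistic loss was left open there. Dereziński and Warmuth [DW14] proved a linear bound for the logistic, hinge and many other losses, but they had to replace the Hadamard matrix by a random one.

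We prove bounds for explicit matrices. Normalize the loss so that predicting zero costs $1$. For every convex margin loss, average loss $\frac12$ requires the following numbers of examples.

| Problem matrix with $n$ targets | Examples needed |
|---|---|
| any Hadamard matrix | $\sqrt n/20$ |
| dual BCH code with $(n+1)^t$ rows | $\big(n/(800t)\big)^{t/(t+1)}$ |
| products of $d\le r/3$ out of $r$ features, $n=\binom rd$ | $n\big/\big(400\,(2e\ln\frac{er}{d})^d\big)$ |

**Related work**

Counting sign errors, as in [DW14], cannot give the first bound. The Sylvester–Hadamard matrix agrees with a matrix of rank $n^{o(1)}$ on all but a vanishing fraction of its entries [AW17]. Forster's theorem [For02] does show that $\sqrt n$ examples are needed for *zero* loss. We extend this to constant loss. For the other two problems we also improve the exponent at zero loss, since Forster's bound $\sqrt{mn}/\|\mathbf M\|$ never exceeds $\sqrt n$.

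For products of features (sparse parities), bounds of order $\binom rd$ are known for the square loss [WV05, KMS20]. The bounds we know for the hinge loss and arbitrary features restrict the norms of the weights and features [DM20, BEG+22]. The bounds for rotation invariant algorithms in [WKA21, GYWB26] cover the logistic loss, but they do not allow an arbitrary expansion.

Our proof builds on three earlier ideas. Rescaling the instances comes from [For02]. A rescaling that leaves most instances untouched comes from [CLM+15]. Malykhin [Mal24] used our moment condition to rule out low-dimensional approximation in $L_q$ for $1<q<2$. The hinge and logistic loss differ from such norms in that huge predictions of the correct sign are free. We handle this by splitting the predictions into layers and using convexity.

**Random features**

Section 4 of [DW14] suggests that products of a few random features are random enough to confuse this family of algorithms. The matrix of such products has $\binom rd$ columns but only $r$ random bits per row, too few for a counting argument. We show that its columns are nevertheless almost as hard to learn as independent ones, whatever expansion is used.

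**Outline**

Section 2 sets up the notation, and Section 3 proves the general bound. Sections 4 and 5 apply it to products of random features and to Hadamard matrices, with examples that limit further improvement. Section 6 lists the remaining gaps.

## 2 Notations

We view vectors in $\mathbb R^m$ as functions on the instances and multiply them pointwise. The average over instances is $\mathbb E$, and $\|u\|_q=(\mathbb E|u|^q)^{1/q}$. For coefficient vectors, $|\mathbf c|$ is the ordinary Euclidean length. The columns of $\mathbf M$ are $y_1,\dots,y_n$.

Let the rows of $\mathbf Z$ be the expanded instances, and let $\widehat{\mathbf Z}$ consist of the $k\ge1$ training rows. The expansion and the training rows may depend on $\mathbf M$, but not on the target. For target $j$ the algorithm outputs some weight vector $\widehat{\mathbf Z}^\top\mathbf a_j$. Its *prediction matrix*
$$\mathbf P=\mathbf Z\widehat{\mathbf Z}^\top[\mathbf a_1,\dots,\mathbf a_n]$$
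has rank at most $k$. A fixed initial weight vector or a bias term each adds at most one to the rank.

Rank is essentially the only constraint once the training labels identify the target. Factor any matrix of rank at most $k$ as $\mathbf Z\mathbf W$ with $\mathbf Z\in\mathbb R^{m\times k}$. After an arbitrarily small change of $\mathbf Z$, the training rows span $\mathbb R^k$, and the algorithm can output the right column of $\mathbf W$. We therefore state all results for matrices of rank at most $k$.

A *margin loss* is a function $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=1$. The average loss of $\mathbf P$ is
$$\frac1{mn}\sum_{i,j}\ell(M_{ij}P_{ij}).$$
The square loss $(1-x)^2$, the logistic loss $\log_2(1+e^{-x})$ and the hinge loss $\max(0,1-x)$ are convex margin losses.

**Definition 1** *Let $2\le p<\infty$. The matrix $\mathbf M$ is $(p,K)$-weakly random if*
$$\Big\|\sum_jc_jy_j\Big\|_p\le K|\mathbf c|\qquad\text{for all }\mathbf c\in\mathbb R^n .$$

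This is the $\Lambda(p)$ condition of harmonic analysis. Every matrix satisfies it with $p=2$ and $K=\|\mathbf M\|/\sqrt m$, where $\|\mathbf M\|$ is the spectral norm. For orthogonal columns this gives $K=1$.

## 3 Main Result

**Theorem 2** *Let $\mathbf M$ be $(p,K)$-weakly random, let $\mathbf P$ have rank at most $k$, and put*
$$D=\frac{K^2k^{1+2/p}}{n}.$$

*(i) For every convex margin loss, the average loss of $\mathbf P$ is at least $1-10\sqrt D$.*

*(ii) The average logistic loss of $\mathbf P$ is at least $1-5D$ if $p\ge4$. It is at least $1-2D\log_2(4/D)$ if $D\le\frac12$.*

We work with the *gain* $g=1-\ell$. For a convex margin loss it is concave, at most $1$, and zero at the origin. For a subspace $V\subseteq\mathbb R^m$ define
$$G(V)=\frac1n\sum_{j=1}^n\ \sup_{u\in V}\ \mathbb E\,g(y_ju).$$
If $V$ is the column space of $\mathbf P$, then the average loss is at least $1-G(V)$.

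Call a subspace $U$ *$B$-flat* if $\|u\|_\infty^2\le B\|u\|_2^2$ for all $u\in U$. The first lemma splits any subspace into a flat part and a part supported on few instances. The existence of the weights is the reweighting lemma of [CLM+15], for which we include a short proof.

**Lemma 3** *Let $\dim V\le k$ and $0<\gamma\le1$. There is an $\alpha\in[0,1]^m$, with at most $\gamma m$ entries below $1$, such that $\alpha V$ is $(k/\gamma)$-flat. For every convex margin loss,*
$$G(V)\le G(\alpha V)+G\big((1-\alpha)V\big).$$

**Proof** Write $V=\{(\mathbf z_i\cdot\mathbf w)_{i\le m}:\mathbf w\in\mathbb R^k\}$ and let $\tau=k/(\gamma m)$. For $\delta>0$, maximize
$$\tau\sum_i\ln s_i-\ln\det\mathbf A,\qquad \mathbf A=\delta\mathbf I+\sum_is_i\mathbf z_i\mathbf z_i^\top,$$
over $s\in(0,1]^m$. Since $\det\mathbf A\ge\delta^k$, the objective tends to $-\infty$ when any $s_i\to0$. Hence a maximizer exists.

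Differentiating in $s_i$ at the maximizer gives
$$s_i\mathbf z_i^\top\mathbf A^{-1}\mathbf z_i\le\tau,$$
with equality if $s_i<1$. The left sides sum to $\operatorname{tr}(\mathbf I-\delta\mathbf A^{-1})\le k$. So at most $k/\tau=\gamma m$ entries of $s$ are below $1$. By Cauchy–Schwarz, for all $i$ and $\mathbf w$,
$$s_i(\mathbf z_i\cdot\mathbf w)^2\le\tau\Big(\delta|\mathbf w|^2+\sum_ls_l(\mathbf z_l\cdot\mathbf w)^2\Big).$$
Let $\delta\to0$ along a sequence on which $s$ converges, and set $\alpha_i=\sqrt{s_i}$ for the limit. Still at most $\gamma m$ entries are below $1$, and $\alpha V$ is $\tau m$-flat.

Concavity and $g(0)=0$ give $g(ax)\ge ag(x)$ for all $a\in[0,1]$ and $x\in\mathbb R$. Hence $g(x)\le g(ax)+g((1-a)x)$. Applying this at each instance proves the last claim. □

The second lemma shows that a flat subspace correlates with few targets. For a subspace $U$ let
$$\rho_j=\max_{0\ne u\in U}\frac{\mathbb E\,y_ju}{\|u\|_1}\in[0,1],$$
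with $\rho_j=0$ if $U=\{0\}$.

**Lemma 4** *If $\mathbf M$ is $(p,K)$-weakly random and $U$ is $B$-flat with $\dim U\le k$, then $\sum_j\rho_j^2\le K^2B^{2/p}k$.*

**Proof** For $u\in U$ we have $\|u\|_\infty^2\le B\|u\|_2^2\le B\|u\|_\infty\|u\|_1$, so $\|u\|_\infty\le B\|u\|_1$. With $\frac1p+\frac1q=1$ this yields
$$\|u\|_q\le\|u\|_\infty^{1/p}\|u\|_1^{1/q}\le B^{1/p}\|u\|_1 .$$
Let $Tu=(\mathbb E\,y_ju)_{j\le n}\in\mathbb R^n$. Hölder's inequality and Definition 1 give
$$|Tu|=\max_{|\mathbf c|=1}\mathbb E\Big[u\sum_jc_jy_j\Big]\le KB^{1/p}\|u\|_1 .$$
Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $T(U)$. Then $\mathbb E\,y_ju=Tu\cdot\Pi\mathbf e_j$, and so $\rho_j\le KB^{1/p}|\Pi\mathbf e_j|$. Finally, $\sum_j|\Pi\mathbf e_j|^2=\dim T(U)\le k$. □

The third lemma turns correlation into gain, at any scale of the predictions.

**Lemma 5** *Suppose all $u\in U$ vanish outside a common set of at most $\theta m$ instances. Then for $u\in U$, the gain $\mathbb E\,g(y_ju)$ is at most $2\theta\rho_j$ for the hinge loss, and at most $\theta\rho_j^2$ for the logistic loss.*

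**Proof** Put $X=y_ju$ and $\rho=\rho_j$, so that $\mathbb EX\le\rho\,\mathbb E|X|$.

For the hinge loss, $g(x)=\min(1,x)$. Let $A_+$ and $A_-$ be the means of the positive and negative parts of $X$. Then $A_-\ge\frac{1-\rho}{1+\rho}A_+$, and
$$\mathbb E\,g(X)\le\min(\theta,A_+)-A_-\le\Big(1-\frac{1-\rho}{1+\rho}\Big)\min(\theta,A_+)\le2\theta\rho .$$

For the logistic loss, $g(x)=\big(\frac x2-\ln\cosh\frac x2\big)/\ln2$. Therefore
$$\mathbb E\,g(X)\le\frac{\mathbb E\big[\rho\frac{|X|}2-\ln\cosh\frac X2\big]}{\ln2}\le\theta\,\sup_{t\ge0}\frac{\rho t-\ln\cosh t}{\ln2}=\theta\Big(1-H\big(\tfrac{1+\rho}2\big)\Big),$$
where $H$ is the binary entropy in bits. The standard inequality $H(x)\ge4x(1-x)$ bounds this by $\theta\rho^2$. □

**Proof of Theorem 2** Let $V_0$ have dimension at most $k$ and be supported on at most $\theta_0m$ instances, where $0<\theta_0\le1$. The theorem needs only $\theta_0=1$, but Section 5 uses the general case.

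Put $\theta_t=2^{-t}\theta_0$. Given $V_t$ supported on at most $\theta_tm$ instances, apply Lemma 3 with $\gamma=\theta_t/2$, and set
$$U_t=\alpha V_t,\qquad V_{t+1}=(1-\alpha)V_t .$$
Both spaces have dimension at most $k$. The space $U_t$ is $(2k/\theta_t)$-flat and supported on at most $\theta_tm$ instances. The space $V_{t+1}$ is supported on at most $\theta_{t+1}m$ instances. Once $\theta_tm<1$ we have $V_t=\{0\}$, so $G(V_0)\le\sum_tG(U_t)$. By Lemma 4, the correlations of $U_t$ satisfy
$$\frac1n\sum_j\rho_j^2\le(2/\theta_t)^{2/p}D .$$

For the hinge loss, Lemma 5 and Cauchy–Schwarz give
$$G(U_t)\le2\theta_t(2/\theta_t)^{1/p}\sqrt D\le2\sqrt{2\theta_tD}.$$
Summing over $t$, we obtain
$$G(V_0)\le\frac{2\sqrt2}{1-2^{-1/2}}\sqrt{\theta_0D}\le10\sqrt{\theta_0D}.\tag{1}$$
This proves (i) for the hinge loss. Any convex margin loss satisfies $\ell(x)\ge\max(0,1-cx)$, where $-c$ is a subgradient at $0$. Since $c\mathbf P$ has rank at most $k$, (i) follows in general.

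For the logistic loss, Lemma 5 gives
$$G(U_t)\le\min\big(\theta_t,\ \theta_t(2/\theta_t)^{2/p}D\big).$$
Take $\theta_0=1$. If $p\ge4$, this is at most $\sqrt{2\theta_t}\,D$, and these terms sum to less than $5D$. For every $p\ge2$ it is at most $\min(2^{-t},2D)$. When $D\le\frac12$, at most $\log_2\frac1{2D}+1$ indices have $2^{-t}>2D$, and the other terms sum to at most $4D$. The total is at most $2D\log_2(4/D)$. □

The *sign-rank* of $\mathbf M$ is the least rank of a matrix $\mathbf P$ with all $M_{ij}P_{ij}>0$. A large multiple of such a matrix has zero hinge loss, which gives the following.

**Corollary 6** *A $(p,K)$-weakly random matrix has sign-rank at least $\big(n/(100K^2)\big)^{p/(p+2)}$.*

For $p=2$ this is Forster's theorem up to a factor of $10$. Larger $p$ gives exponents close to $1$, and polynomially many instances suffice for this. Let $\mathbb F$ be a field of characteristic two with $n+1$ elements and trace map $\operatorname{Tr}:\mathbb F\to\mathbb F_2$. The *dual BCH matrix* has rows $\mathbf a\in\mathbb F^t$, columns $b\in\mathbb F\setminus\{0\}$, and entries
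$$(-1)^{\operatorname{Tr}(a_1b+a_2b^3+\dots+a_tb^{2t-1})}.$$

**Corollary 7** *On the dual BCH matrix, every matrix of rank at most $k$ has average loss at least $1-10\sqrt{2t\,k^{1+1/t}/n}$ under every convex margin loss.*

**Proof** Any $2t$ or fewer columns are independent uniform signs [ABI86]. So the $2t$-th moment of $\sum_jc_jy_j$ is the same as for fully independent signs, and is at most $(2t-1)!!\,|\mathbf c|^{2t}$. Apply Theorem 2 with $p=K^2=2t$. □

## 4 Random features

Let $\mathbf M_{r,d}$ have a row for each $\mathbf x\in\{\pm1\}^r$ and a column $y_S(\mathbf x)=\prod_{a\in S}x_a$ for each set $S$ of $d$ features. Thus $n=\binom rd$.

**Theorem 8** *Let $1\le d\le r/3$ and $\Lambda=(2e\ln\frac{er}d)^d$. On $\mathbf M_{r,d}$, every matrix of rank at most $k$ has average loss at least*
$$1-10\sqrt{\Lambda k/n}$$
*under every convex margin loss, and average logistic loss at least*
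$$1-5\Lambda k/n .$$

**Proof** We may assume $k\le n$. Bonami's inequality [Bon70] states that $\|f\|_p\le(p-1)^{d/2}\|f\|_2$ for $p\ge2$ and every polynomial $f$ of degree at most $d$ on the uniform cube. The columns are orthonormal, so we may take $K^2=p^d$. Choose $p=2\ln\frac{er}d\ge4$. Then $k^{2/p}\le(er/d)^{2d/p}=e^d$, so $D\le\Lambda k/n$. Theorem 2 applies. □

For fixed $d$, halving the loss therefore takes $\Omega(r^d/\log^dr)$ examples. It takes $n^{1-o(1)}$ examples whenever $d=o(r)$. The same bounds hold for the sign-rank.

For the usual kernels, no average over targets is needed. Suppose the kernel is invariant under permutations of the $r$ features, as polynomial and Gaussian kernels are. Draw the training instances independently and uniformly. Then the infimum of the loss over all linear combinations has the same expectation for every $S$. So Theorem 8 holds in expectation for the single target $x_1\cdots x_d$.

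**How tight are the bounds?**

Apart from the factor $\Lambda$ and the constants, both curves are optimal for all $k\le n$. For the logistic loss, predict $k$ columns with large correct values and the others with zero. The loss tends to $1-k/n$.

For the hinge loss, split the columns into $k$ groups of size at least $\lfloor n/k\rfloor$, and draw random signs $\sigma_j$. For $j$ in group $C$, predict $\sigma_j\operatorname{sign}\big(\sum_{l\in C}\sigma_ly_l\big)$. This matrix has rank at most $k$. By Khintchine's inequality, its expected gain is at least $\frac1n\sum_C\sqrt{|C|/2}\ge\frac12\sqrt{k/n}$.

A factor exponential in $d$ is also unavoidable, although the square loss has none. A generic subspace of $\mathbb R^r$ of dimension $h$ meets $2\sum_{i<h}\binom{r-1}i$ open orthants [Cov65]. For $h=\lceil r/2+r^{2/3}\rceil$, this is a $1-o(1)$ fraction of all orthants. For each such orthant $\mathbf x$, choose a vector $\mathbf v(\mathbf x)$ in the subspace with signs $\mathbf x$ and large entries. Put $\mathbf v(\mathbf x)=0$ otherwise.

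The predictions $\prod_{a\in S}v_a(\mathbf x)$ then have hinge and logistic loss $o(1)$. They are forms of degree $d$ in $h$ coordinates, so for fixed $d$ their rank is at most
$$\binom{h+d-1}d=(2^{-d}+o(1))\,n .$$

**Which losses are hard?**

On random matrices, any fixed penalty for a wrong sign makes the problem hard [DW14]. On weakly random matrices the dividing line is linear growth.

**Theorem 9** *Let $\ell$ be a continuous, non-increasing margin loss with $\ell(x)\to0$ as $x\to\infty$. It need not be convex.*

*(i) If $\liminf_{t\to\infty}\ell(-t)/t>0$, then in the setting of Theorem 2 the average loss is at least $c\,(1-10\sqrt D)$, where $c>0$ depends only on $\ell$.*

*(ii) Otherwise, for every $\varepsilon>0$ there is a $d$ such that, for all $r\ge d$, some matrix of rank $O(r^{d-1})$ has average loss at most $\varepsilon$ on $\mathbf M_{r,d}$. In particular, the bound in (i) fails for every $c>0$.*

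**Proof** (i) Choose $\delta>0$ with $\ell(\delta)\ge\frac12$. For $x<\delta$, the ratio $\ell(x)/(1-x/\delta)$ is bounded away from zero on bounded sets, and by assumption also as $x\to-\infty$. So $\ell(x)\ge c\max(0,1-x/\delta)$ for some $c>0$. Apply Theorem 2.

(ii) Choose $s>0$ with $\ell(s)\le\varepsilon/2$, and then $t\ge2s$ with $\ell(-t)/t\le\varepsilon/(4s)$. Let $d$ satisfy $s2^d\le t<s2^{d+1}$. For target $S$ predict
$$s\Big(\prod_{a\in S}x_a-\prod_{a\in S}(1+x_a)\Big).$$
This polynomial has degree below $d$, so the rank is at most $\sum_{l<d}\binom rl$. The margin is $s$ unless $x_a=1$ for all $a\in S$, in which case it is $s(1-2^d)\ge-t$. The average loss is thus at most $\ell(s)+2^{-d}\ell(-t)\le\varepsilon$. Meanwhile $D\le\Lambda k/n\to0$ as $r\to\infty$. □

For example, a sigmoided neuron obeys the bound under the logistic loss. It escapes the bound when its output is scored by the square loss, which is then bounded.

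## 5 Hadamard matrices

Taking $p=2$ and $K=1$ in Theorem 2 gives a bound for the question raised in [WV05].

**Corollary 10** *On any $n\times n$ Hadamard matrix, every matrix of rank at most $k$ has average loss at least $1-10k/\sqrt n$ under every convex margin loss. If $2k^2\le n$, its average logistic loss is at least $1-\frac{2k^2}n\log_2\frac{4n}{k^2}$.*

Three examples on the Sylvester–Hadamard matrix $\mathbf H_n$ show how far this can be improved. Let $\mathbf J$ denote an all-ones matrix, and let $\mathbf Q=\mathbf J-2\mathbf I$ be of order $4$. For $n=4^t$, the matrix $\mathbf H_n$ equals $\mathbf Q^{\otimes t}$ up to permutations and sign changes of rows and columns.

- *No linear bound holds.* The matrix $\mathbf J-4\mathbf I$ has rank $3$ and the signs of $\mathbf Q$. So rank $3^t\le n^{0.793}$ gives arbitrarily small hinge and logistic loss. This sign-rank bound is known [FKL+01].

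- *The logarithm is needed at rank one.* Write $\mathbf H_n=((-1)^{\mathbf x\cdot\mathbf x'})$ with $\mathbf x,\mathbf x'\in\{0,1\}^h$. Let $a(\mathbf x)$ be the position of the last $1$, with $a(0)=0$. Let $b(\mathbf x')$ be the position of the first $1$, with $b(0)=h+1$. There are $n(1+h/2)$ pairs with $a(\mathbf x)<b(\mathbf x')$, and all are labeled $+1$. As $R\to\infty$, the rank one matrix $R^{\,b(\mathbf x')-a(\mathbf x)-1/2}$ tends to $\infty$ on these pairs and to $0$ elsewhere. Its logistic loss tends to $1-(1+\frac12\log_2n)/n$.

- *The hinge loss drops like a square root.* For $k=4^s\le n$, the sign matrix $\mathbf Q^{\otimes s}\otimes\mathbf J$ has rank $k$. The entries of $\mathbf Q$ average to $\frac12$, so its hinge loss on $\mathbf Q^{\otimes t}$ is exactly $1-\sqrt{k/n}$.

For small $k$, the last example is optimal, including its constant.

**Theorem 11** *Let $\mathbf M$ have $n$ orthogonal columns, and let $k=o(n^{1/13})$. Every matrix of rank at most $k$ has average hinge loss at least $1-(1+o(1))\sqrt{k/n}$.*

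**Proof** Put $\varepsilon=(k^{13}/n)^{1/18}\to0$. Apply Lemma 3 to the column space $V$ with $\gamma=\varepsilon^2/k$. By (1),
$$G\big((1-\alpha)V\big)\le10\varepsilon\sqrt{k/n}.$$
It remains to bound $G(U)$ for $U=\alpha V$, which is $B$-flat with $B=k^2/\varepsilon^2\ge1$.

Let $\phi$ be the vector of functions in an orthonormal basis of $U$. Then $\mathbb E|\phi|^2\le k$, and flatness gives $|\phi|^2\le B$ at every instance. Put
$$a_j=|\mathbb E\,y_j\phi|,\qquad b_j=|\mathbb E\,y_j\phi^{\otimes3}| .$$
Bessel's inequality gives $\sum_ja_j^2\le k$ and $\sum_jb_j^2\le\mathbb E|\phi|^6\le kB^2$.

Call $j$ *ordinary* if $a_j\le\varepsilon B^{-3/2}$ and $b_j\le\varepsilon B^{-1/2}$. Each of the other targets gains at most $1$, and their fraction is at most
$$\frac{2kB^3}{\varepsilon^2n}=2\varepsilon\sqrt{k/n}.$$

Let $j$ be ordinary, and let $u\in U$ have positive gain. Put $X=y_ju$ and $\sigma=\|u\|_2$, so that $\mathbb EX\le a_j\sigma$ and $|\mathbb EX^3|\le b_j\sigma^3$. Since $\mathbb E\min(1,X)>0$, the negative part of $X$ has mean at most $1$, and $\mathbb E(X-1)_+\le\mathbb EX$. Flatness gives
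$$\sigma\le\sqrt B\,\|u\|_1\le\sqrt B\,(a_j\sigma+2).$$
For $\varepsilon\le\frac12$ this implies $\sigma\le4\sqrt B$. Hence $a_j\sigma\le4\varepsilon/B$ and $b_j\sigma\le4\varepsilon$.

Now average the identity
$$X^2=1+X-X^3+(X-1)(X+1)^2,$$
using $(X+1)^2\le2+2B\sigma^2$. This gives
$$\sigma^2\le1+a_j\sigma+b_j\sigma^3+(2+2B\sigma^2)\,a_j\sigma\le1+12\varepsilon+12\varepsilon\sigma^2 .$$
So $\sigma\le1+O(\varepsilon)$, and the gain is at most $\mathbb EX\le(1+O(\varepsilon))a_j$. Since $\frac1n\sum_ja_j\le\sqrt{k/n}$, the theorem follows. □

## 6 Open problems

Two gaps remain. For products of a fixed number $d\ge2$ of features, the rank needed to halve the hinge or logistic loss lies between $\Omega(r^d/\log^dr)$ and $O(r^d)$. We conjecture that the upper bound is the truth. For the Sylvester–Hadamard matrix we have not determined the exponent. Raising it above $\frac12$ would also improve Forster's bound on the sign-rank of that matrix.

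Our method does not recover the linear bound of [DW14] for *square* random matrices. The nearly linear bounds above all use many more instances than targets. Is there an explicit matrix with $n$ targets and polynomially many instances that requires $\Omega(n)$ examples under the hinge loss?
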